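# When Submodels Cannot Settle: Exponential Lower Bounds for Magnitude-Based Federated Submodel Training and a Chain-Rule Gradient Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated methods such as FIARSE and FedLAGC serve weak clients by sending them the largest weights of a shared model. Their convergence theorems reach only a neighborhood of a stationary point, and leave open whether training comes to rest there. We show that coming to rest is intractable in the worst case. Suppose that some clients hold all $d$ weights, others hold a fixed fraction, and all have the same strongly convex loss, with condition number arbitrarily close to one. Every randomized algorithm then needs $e^{\Omega(d)}$ gradient queries to find a model at which the aggregated masked update is at rest, to a small constant relative accuracy. For explicit quadratic losses, the task is PPAD-hard at inverse-polynomial accuracy. We then give a modified update that escapes this barrier. It combines a smooth layer-adaptive extraction, which respects every client budget, with a chain-rule correction at the server. For smooth nonnegative losses, exact gradients and full participation, it finds an approximate stationary point of the joint loss of all submodels in polynomially many rounds. Among smooth coordinatewise rules, the chain rule is, up to rescaling, the only one that avoids an exponential lower bound.

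## Introduction

Devices in a federated system differ in how much of a model they can hold. Submodel extraction addresses this by giving each client a part of the global model that fits its budget. Early methods fix these parts or rotate them on a schedule (Diao, Ding, and Tarokh 2021; Alam et al. 2022). FIARSE (Wu et al. 2024) selects the weights of largest magnitude. FedLAGC (Hu et al. 2026) also divides each budget among layers according to their mean magnitudes, and adds a history-based correction during the first quarter of training.

Selection by magnitude creates a feedback loop: the weights determine the submodels, and the submodels train the weights. The intended outcome is a model that agrees with the submodels extracted from it. Existing theory does not establish this outcome. It bounds the gradient of the full-model loss up to a residual governed by the pruned weights, which allows the iterates to wander indefinitely. One might hope to close the gap through better step sizes, aggregation weights or straight-through factors.

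We show that none of these can close it in the worst case. The obstruction needs neither data heterogeneity nor nonconvexity. It comes from an asymmetry in the update: a weight that crosses the threshold changes what a submodel computes, but its own gradient does not account for that change. This one-way influence can encode a general fixed-point problem.

We make the following contributions.

- **An exponential lower bound.** For any system with a full-model level and at least one smaller level, finding an approximate resting point can take $e^{\Omega(d)}$ queries at small constant accuracy. All clients share one almost perfectly conditioned convex loss (Theorem 1).
- **Hardness for quadratics.** For one explicitly given quadratic loss, the problem is PPAD-hard at inverse-polynomial accuracy (Theorem 2).
- **A convergent layer-adaptive method.** With exact gradients and full participation, a corrected update reaches approximate stationarity of the joint submodel loss in polynomially many rounds, with no residual term (Theorem 3).
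- **Necessity of the correction.** A smooth coordinatewise rule admits a dimension-free guarantee exactly when it is a rescaled chain rule. Every other such rule requires exponentially many queries (Theorem 4).

## Related Work

### Submodel Extraction and Surrogate Gradients

Zhou et al. (2023), Wu et al. (2024) and Hu et al. (2026) prove convergence up to a mask-induced residual. Shulgin and Richtárik (2023) identify an irreducible bias in subnetwork training on quadratics. These results concern the distance from the full-model optimum. We ask whether training can reach even its own biased equilibrium. We know of no earlier complexity lower bound for that question.

Straight-through estimators can be unstable or oscillate (Yin et al. 2019; Nagel et al. 2022). For a single quantized model, Schoenbauer et al. (2024) show that a broad class of estimators are approximately equivalent. Theorem 4 shows that the choice becomes decisive when several levels share weights. Our smooth extraction builds on sparse differentiable top-$k$ operators (Sander et al. 2023) and on thresholds defined by a soft counting equation (Struski et al. 2025).

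### Complexity of Fixed Points

Lemma 1 is a smooth variant of the hidden-path construction of Hirsch, Papadimitriou, and Vavasis (1989). Babichenko (2016) treats randomized algorithms, and Rubinstein (2016) uses codewords to reach constant Euclidean accuracy. Related constructions appear in Bernasconi et al. (2026) and Ding and Yuan (2026). Our query argument follows Carmon et al. (2020).

Embedding a vector field in a scalar function through an inner product follows Daskalakis, Skoulakis, and Zampetakis (2021). Our PPAD reduction starts from Pure-Circuit (Deligkas et al. 2022). The new step is to realize these problems by magnitude-based training of a single, nearly isotropic convex loss.

## Proposed Framework

### Overview

We write $|x|$ for the Euclidean norm and $\|x\|$ for the root mean square of the entries of $x$. The model $\theta\in\mathbb R^d$ has $L\ge1$ layers of $m$ weights each. Parameters that FedLAGC never prunes are omitted. There are $p\ge2$ resource levels $1=r_1>r_2>\dots>r_p>0$. Level $i$ has $N_i$ clients, with average loss $f_i$.

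Let $S_l$ be the mean magnitude in layer $l$. For $i\ge2$, the mask $M_i(\theta)$ keeps the $\min\{m,\lfloor k_{il}\rfloor\}$ largest magnitudes of layer $l$, where

$$k_{il}=r_i d\,\frac{\log(1+S_l)}{\sum_{l'}\log(1+S_{l'})}.\tag{1}$$

Ties are broken by index, and the split is equal at $\theta=0$. The threshold $\tau_{il}$ is the smallest kept magnitude. Level 1 keeps everything and has threshold zero. The masks are nested, so weight $j$ is held by levels $1,\dots,\nu_j$ for some $\nu_j$.

The aggregated update direction for weight $j$ in layer $l$ is

$$v_j(\theta)=\sum_{i\le\nu_j}w_{i\nu_j}\,\chi\!\left(\tau_{il}/|\theta_j|\right)\,\partial_jf_i\big(M_i(\theta)\odot\theta\big),\tag{2}$$

with $0/0=0$. The constants $w_{i\nu}$ are positive, and $\chi:[0,1]\to(0,\infty)$ is Lipschitz. We call $(L,r,w,\chi)$ a *system*.

The one-step direction of FedLAGC, once its correction is switched off, has

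$$w_{i\nu}=\frac{N_i}{N_1+\dots+N_\nu},\qquad \chi(u)=1+\frac{2u}{(1+u)^2}.$$

This is the phase covered by its convergence theorem. Taking $L=1$ gives FIARSE. With a uniformly sampled cohort, the expected direction again has the form (2), with $w_{i\nu}$ multiplied by the probability that the cohort meets levels $1,\dots,\nu$.

Since $v$ is discontinuous, a settled model may still have masks that flicker. We allow this by averaging, as in Goldstein (1977).

**Definition.** A model $\theta$ is *$\varepsilon$-resting* if some random vector $\theta'$ satisfies $\|\theta'-\theta\|\le\varepsilon$ almost surely and $\|\mathbb E\,v(\theta')\|\le\varepsilon$.

Our main lower bounds concern (2). The next two subsections define its replacement.

### Layer-adaptive Submodel Extraction

Fix $\vartheta\in(0,1/2]$. Let $\sigma$ be smooth, even and nondecreasing in $|u|$, with $\sigma(u)=0$ for $|u|\le1-\vartheta$ and $\sigma(u)=1$ for $|u|\ge1$. Put $\varphi(u)=u\,\sigma((1-\vartheta)u)$.

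Compute budgets $\tilde k_{il}$ from (1), with each $|\theta_j|$ replaced by $(\theta_j^2+\vartheta^2)^{1/2}$. Let $\tilde\tau_{il}$ be the solution $\tau>0$ of

$$\sum_{j\in\text{layer }l}\left[\sigma(\theta_j/\tau)+\vartheta\,\frac{\theta_j^2+\vartheta^2}{\tau^2}\right]=\tilde k_{il}.\tag{3}$$

The left side decreases from infinity to zero with negative derivative. The solution is therefore unique and smooth in $\theta$. Level $i\ge2$ receives

$$\Psi_i(\theta)_j=\tilde\tau_{il}\,\varphi(\theta_j/\tilde\tau_{il}),$$

and level 1 receives $\Psi_1(\theta)=\theta$.

Only weights with $|\theta_j|>\tilde\tau_{il}$ are sent. Each contributes at least one to (3), so level $i$ receives at most $r_id$ weights. Weights above $\tilde\tau_{il}/(1-\vartheta)$ in magnitude are sent unchanged.

### Gradient Correction

Clients return ordinary gradients on the weights they received. Let $g_i$ be the average at level $i$, padded with zeros, and let $N=\sum_iN_i$. The server updates

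$$\theta\leftarrow\theta-\eta\sum_i\frac{N_i}{N}\Psi_i'(\theta)^{\top}g_i.\tag{4}$$

For $i\ge2$, with $u_j=\theta_j/\tilde\tau_{il}$,

$$\Psi_i'(\theta)^\top g_i=\varphi'(u)\odot g_i+\sum_l\Big(\sum_{j\in\text{layer }l}\big(\varphi(u_j)-u_j\varphi'(u_j)\big)g_{ij}\Big)\nabla\tilde\tau_{il}.$$

The first term replaces the straight-through factor. The second accounts for movement of the thresholds and layer budgets. The rows of $\Psi_i'$ for unsent weights vanish, so (4) is exactly gradient descent on

$$F_\Psi(\theta)=\sum_i\frac{N_i}{N}f_i(\Psi_i(\theta)).$$

The correction needs no client state and no extra communication.

## Convergence Analysis

A query returns a loss value and gradient at any chosen point. Proofs of the theorems are in the Appendix.

**Theorem 1.** *Fix a system and $\gamma\in(0,1)$. There are $\varepsilon,c>0$ such that, for every large $m$, some distribution over smooth losses $f$ has the following properties when $f_1=\dots=f_p=f$.*

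1. *Always, $(1-\gamma)I\preceq\nabla^2f\preceq(1+\gamma)I$, $\|\arg\min f\|\le4$, and an $\varepsilon$-resting point exists.*
2. *If a randomized algorithm makes at most $e^{cd}$ queries and outputs at most $e^{cd}$ models, then the probability that any output is $\varepsilon$-resting is at most $e^{-cd}$.*

Ordinary gradient descent minimizes the same loss in $O(\log(1/\varepsilon))$ steps. The difficulty is created by the presence of smaller submodels.

**Corollary.** *In the setting of Theorem 1, suppose a method makes at most $e^{cd}$ queries and produces at most $e^{cd}$ iterates, written as $\theta^{t+1}=\theta^t-\eta_t(v(\theta^t)+e_t)$ with $\eta_t>0$. With probability at least $1-e^{-cd}$, every window $t_1\le t<t_2$ satisfying*

$$\sum_t\eta_t\ge2,\qquad\Big\|\sum_t\eta_te_t\Big\|\le\frac\varepsilon2\sum_t\eta_t$$

*has $\max_{t_1\le t\le t_2}\|\theta^t-\theta^{t_1}\|>\varepsilon$.*

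*Proof.* Otherwise, choose $\theta'=\theta^t$ with probability proportional to $\eta_t$. Telescoping gives $\|\mathbb Ev(\theta')\|\le\varepsilon/2+\varepsilon/2$, so $\theta^{t_1}$ is $\varepsilon$-resting. ∎

With one local step, exact gradients and full participation, FedLAGC has $e_t=0$ after its correction phase. Whatever that phase does, the model then keeps moving by a fixed amount per weight, in root mean square, over any horizon up to $e^{\Omega(d)}$. This is compatible with a neighborhood guarantee. It describes what can happen inside the neighborhood.

**Theorem 2.** *Fix $\gamma\in(0,1)$ and a system in which $r$, $w$, $\chi(0)$ and $\chi(1/2)$ are rational. Finding a $d^{-6}$-resting point is PPAD-hard, even when all clients have the same explicitly given quadratic loss, with Hessian between $(1-\gamma)I$ and $(1+\gamma)I$.*

Both proofs use three groups of weights. The first lies near a pruning threshold, so its mask carries a signal. The second is retained by the submodel and records that signal. The third is pruned and copies the record. Only the full model sees this copy, and the loss uses it to push the first group across the threshold.

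**Theorem 3.** *Let the $f_i$ be nonnegative with $2$-Lipschitz gradients. They may be nonconvex and different. Suppose $F_\Psi(\theta^0)\le d\Delta$, and for $\varepsilon>0$ set*

$$R=1+\|\theta^0\|+2\Delta/\varepsilon,\qquad\Lambda=CR\big(R+\sqrt{d\Delta}\big),$$

*where $C$ is a sufficiently large constant depending only on $L,r,\vartheta,\sigma$. With exact gradients, full participation and $\eta=1/\Lambda$, update (4) reaches $\|\nabla F_\Psi\|\le\varepsilon$ within $\lceil2\Lambda\Delta/\varepsilon^2\rceil$ rounds.*

On the losses of Theorem 1, shifted to have minimum zero, this is $O(\sqrt d)$ rounds for fixed $\varepsilon$ and bounded $\|\theta^0\|$. The guarantee concerns the joint loss of the models that clients actually run, rather than the full-model loss alone.

Smoothing alone does not suffice. A *smooth coordinatewise rule* has the direction

$$v_j(\theta)=\sum_{i=1}^p\chi_i(\theta_j)\,\partial_jf_i(\psi_i(\theta)).$$

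Each forward map $\psi_i$ acts entrywise and is nondecreasing and nonconstant, with a bounded Lipschitz derivative. The map $\psi_1$ is the identity. Each backward factor $\chi_i$ is continuous, bounded and nonnegative, and $\inf\chi_1>0$. Call the rule *exact* if $\chi_i=c_i\chi_1\psi_i'$ for constants $c_i\ge0$.

**Theorem 4.** *Fix a smooth coordinatewise rule. Consider nonnegative losses with $1$-Lipschitz gradients and a given start satisfying $f_i(\psi_i(\theta^0))\le1$.*

1. *If the rule is exact, then $O(1+\varepsilon^{-2})$ queries find a point with $|v|\le\varepsilon$, uniformly in $d$.*
2. *Otherwise, there are $\varepsilon,c>0$ such that, for all large $d$ divisible by six, finding such a point with probability $1/2$ requires $e^{cd}$ queries in the worst case. This holds even for $c$-strongly convex losses.*

## Conclusion

Magnitude-based submodel training can turn an easy convex minimization into an intractable equilibrium problem. No choice of positive aggregation weights or positive Lipschitz straight-through factor prevents this. Differentiating through a smooth extraction, including its thresholds and layer budgets, restores a polynomial guarantee within the same client budgets.

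The lower bounds are worst-case statements with small, unoptimized constants. We report no experiments. The empirical accuracy of (4), and its analysis with noise and local steps, remain to be studied.

## Appendix

Throughout, $\beta:\mathbb R\to[0,1]$ is smooth, equal to one on $(-\infty,1/2]$ and zero on $[1,\infty)$. Constants never depend on the dimension. Auxiliary notation is local to each proof.

### A Smooth Map with a Hidden Fixed Point

**Lemma 1.** *There are absolute constants $K_0\ge1$ and $\varepsilon_0,c_0>0$ with the following property. For every large $D$ divisible by three, there is a random smooth map $h:\mathbb R^D\to\mathbb R^D$ such that:*

1. *$|h|,|h'|,|h''|\le K_0$, and every entry of $h$ has magnitude at most $K_0/\sqrt D$;*
2. *an algorithm making at most $e^{c_0D}$ queries to $(h,h')$ queries a point with $|z-h(z)|\le\varepsilon_0$ with probability at most $e^{-c_0D}$.*

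*Proof.* **The curve.** Split the coordinates into three blocks of size $b=D/3$. Let $e_1,e_2$ be the constant unit vectors on the first two blocks, and put $e(t)=e_1\cos t+e_2\sin t$.

Set $Q=\lfloor e^{b/512}\rfloor$ and $u_0=0$. Draw $u_1,\dots,u_Q$ independently and uniformly from $\{\pm b^{-1/2}\}^b$ on the third block. By Hoeffding's inequality, all inner products of distinct codewords have magnitude at most $1/8$, except with probability $Q^2e^{-b/128}$. On the exceptional event set $h\equiv e_1$.

Let $c(t)=0$ on $[-1,1]$. On piece $i$, meaning $t\in[i,i+1]$ with $1\le i\le Q$, let

$$c(t)=\beta(t-i)u_{i-1}+(1-\beta(t-i))u_i.$$

Put $\Gamma(t)=e(t)+c(t)$. On piece $i\ge2$, one of $u_{i-1},u_i$ has inner product at least $7/16$ with $c(t)$. Hence $|c(t)|\ge1/4$ there, and $|\Gamma(t)-\Gamma(t')|\ge1/4$ whenever $t-t'$ is a nonzero multiple of $2\pi$.

Set $\rho_0=1/100$ and $t_0=1/20$. A point $z$ is *in the tube at $t$* if its projection on $\operatorname{span}(e_1,e_2)$ is a positive multiple of $e(t)$ and $\rho=|z-\Gamma(t)|<5\rho_0$. The separation above makes $t$ unique.

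**The map.** Choose smooth functions with absolute bounds on their values and first two derivatives, as follows.

- $A(\rho)$ equals $-2$ on $[0,\rho_0]$, equals $2$ on $[2\rho_0,3\rho_0]$, is nonnegative afterwards, and vanishes from $4\rho_0$ on.
- $B(\rho)\in[0,1]$ equals one up to $2\rho_0$ and vanishes from $3\rho_0$ on.
- $\omega(t)\in[0,1]$ equals one on $[-t_0,Q]$ and vanishes outside $(-2t_0,Q+1/2)$.

Put $V(t)=(1-\cos t)e(t)+c(t)$. Define $h=e_1$ outside the tube, and inside it define

$$h(z)=e_1+\omega(t)\big[B(\rho)V(t)-A(\rho)e'(t)\big].$$

In the tube the planar radius exceeds $0.9$, so $t$ has bounded first and second derivatives in $z$. The same holds for $\rho$ where $\rho\ge\rho_0$, and $A,B$ are constant elsewhere. Moreover, $h$ is a bounded combination of $e_1,e_2$ and two codewords. This proves part 1.

**Its approximate fixed points.** In the tube we have the orthogonal decomposition

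$$z-h(z)=\big[z-\Gamma(t)+(1-\omega B)V(t)\big]+\big[\sin t+\omega A\big]e'(t).$$

We claim that $|z-h(z)|\ge\rho_0/2$ unless $z$ is in the tube at some $t>Q$.

A point within $\rho_0$ of $e_1$ lies in the tube with $|t|\le2\rho_0$ and $\rho\le3\rho_0$. This proves the claim outside the tube, and also when $t\le-2t_0$ or $\rho\ge4\rho_0$, since $h=e_1$ in these cases.

For $t\in[-2t_0,-t_0]$ we have $|V|\le\rho_0/2$. If $\rho\ge\rho_0$, the first bracket has norm at least $\rho_0/2$. Otherwise the second is at most $-\sin t_0$.

For $t\in[-t_0,Q]$ there are three cases.

- If $\rho\le\rho_0$ or $\rho\in[2\rho_0,3\rho_0]$, the second bracket has magnitude at least one.
- If $\rho\in[\rho_0,2\rho_0]$, the first has norm $\rho$.
- If $\rho\in[3\rho_0,4\rho_0]$, the first has norm at least $\rho_0$ unless $2\rho_0\le|V(t)|\le5\rho_0$. The latter forces $t\in[t_0,1]$, because $1-\cos t>0.4$ on $[1,5]$ and $|c(t)|\ge1/4$ afterwards. The second bracket is then at least $\sin t_0$.

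This proves the claim. Take $\varepsilon_0=\rho_0/4$.

**Queries.** Say that $z$ *hits* $u_i$ if $|z|\le2$ and $z\cdot u_i\ge1/4$. If $z$ is independent of $u_i$, this has probability at most $e^{-b/128}$. A point in the tube on piece $i\ge2$ hits $u_{i-1}$ or $u_i$. Thus, off the exceptional event, if $z$ hits none of $u_k,\dots,u_Q$, then $(h(z),h'(z))$ is a function of $z,u_1,\dots,u_k$ alone.

Simulate the algorithm by answering its $k$-th query with this function, extended arbitrarily where undefined. The simulated $k$-th query is independent of $u_k,\dots,u_Q$. With probability at least $1-2Q^2e^{-b/128}$, the exceptional event fails and, for every $k<Q$, query $k$ hits none of these codewords. The real and simulated runs then agree, and none of these queries lies on piece $Q$. Part 2 follows. ∎

### Simulation by a Single Convex Loss

Put $r_3=0$ if $p=2$, and let $g=\min\{1-r_2,r_2-r_3\}/10$. Choose an integer $n$ with $gm/2\le n\le gm$. Define a reference model $\theta^\circ$ whose first layer consists of:

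- blocks $y,a,z$ of $n$ weights each, with values $0,1,2$ respectively;
- $\lceil(r_3+2g)m\rceil$ *anchors* of value $3$;
- *fillers* of value $1$ in the remaining positions.

Every weight in the other layers equals the mean of the first layer, which lies in $[1,3]$. Write $\alpha=a-\mathbf1$ and $\zeta=z-2\cdot\mathbf1$. We call $(y_j,a_j,z_j)$ *gadget $j$*. For a small $\lambda>0$, set

$$A_1=w_{12}\chi(0),\quad A_2=w_{22}\chi(1/2),\quad\mu=\frac{A_2}{A_1+A_2},\quad\varrho=\mu\lambda^4.$$

Let $H:\mathbb R^n\to\mathbb R^n$ be smooth, with $H(0)=0$, $\|H'\|\le K$, and entries bounded by $K$ on $[1,2]^n$. Derivative norms are those induced by $\|\cdot\|$. We treat two cases.

- **Bounded case:** $\|H\|,\|H''\|\le K$ everywhere, and $P(\alpha,y)=\lambda\varrho\,\beta(\|\alpha\|^2/\varrho^2)\,\alpha\cdot H(y/\varrho)$.
- **Linear case:** $H$ is linear, $\lambda\le1/n$, and $P(\alpha,y)=\lambda\,\alpha\cdot Hy$.

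Every client has the loss

$$f(\theta)=\tfrac12|\theta-\theta^\circ|^2-W(\theta),\qquad W=\lambda^3\zeta\cdot(\alpha+2\mu\mathbf1)+\lambda\,y\cdot\zeta+P(\alpha,y).\tag{5}$$

**Lemma 2.** *There is a constant $C$, depending only on $K$ and the system, such that the following holds for $\lambda\le1/C$ and $m\ge C$. We have $|\nabla^2f-I|\le C\lambda$ and $\|\arg\min f\|\le4$, and resting points exist at every positive accuracy. If $\theta$ is $\lambda^6$-resting, then some $s\in[0,1]^n$ satisfies, with $G=H(\mathbf1+s)$,*

$$\|y/\varrho-\mathbf1-s\|\le C\lambda,\qquad\|G\odot(s-\mathbf1_{G>0})\|\le C\lambda.\tag{6}$$

*Proof.* For a vector, $O(x)$ means Euclidean norm at most $Cx\sqrt d$. Recall that $n$ and $d$ are comparable.

Rescaling $(\alpha,y)$ by $\varrho$ shows that $|\nabla^2P|\le C\lambda$, and that $\nabla P=O(\lambda^5)$ everywhere in the bounded case. Since $P(\alpha,0)=P(0,y)=0$, both cases satisfy

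$$\|\nabla_\alpha P\|\le C\lambda\|y\|,\qquad\|\nabla_yP\|\le C\lambda\|\alpha\|.\tag{7}$$

Thus $|\nabla^2W|\le C\lambda$ and $\nabla W(\theta^\circ)=O(\lambda^3)$, which proves the first two assertions.

By (2), $v_j(\theta)$ equals $c_j(\theta)(\theta_j-\theta_j^\circ)$ minus a bounded combination of the derivatives $\partial_jW(M_i\odot\theta)$ over the levels holding $j$. Here $c_j\in[1/C,C]$. In particular,

$$v(\theta)=c(\theta)\odot(\theta-\theta^\circ)+O\big(\lambda(1+\|\theta-\theta^\circ\|)\big).\tag{8}$$

The average of $v$ over a ball of any fixed radius is continuous in the center. By (8), it points outward on a large sphere around $\theta^\circ$. Brouwer's theorem gives a zero, so resting points exist.

Now let $\theta$ be $\lambda^6$-resting, with witness $\theta'$. Primed quantities and all masks refer to $\theta'$, and estimates for them hold for almost every realization. Averaging the formula for $v_j$ gives

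$$|\theta_j-\theta_j^\circ|\le C\Big(|\mathbb Ev_j(\theta')|+\mathbb E|\theta'_j-\theta_j|+\sum_i\mathbb E\big[M_{ij}\,|\partial_jW(M_i\odot\theta')|\big]\Big).\tag{9}$$

By Jensen's inequality, the first two terms form vectors of size $O(\lambda^6)$.

**Step 1: localization.** Equation (9) and the bound on $\nabla W$ used in (8) give $\theta'-\theta^\circ=O(\lambda)$. Outside the gadgets $\partial_jW=0$, so the deviation there is $O(\lambda^6)$.

Let $\delta_j=|\alpha'_j|+|\zeta'_j|+|y'_j|$. Call gadget $j$ *bad* if $\delta_j>1/10$, and *good* otherwise. In the linear case $\delta_j\le C\lambda\sqrt d\le C/\sqrt n$, so no gadget is bad.

In the bounded case, the first two terms of $W$ have partial derivatives at most $C\lambda(1+\delta_j)$ on gadget $j$, at every level. Sum (9) over the gadget and absorb the term proportional to its own deviation. This gives

$$\delta_j\le C\lambda+e_j,\qquad e=O(\lambda^5),\quad e\ge0.\tag{10}$$

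A bad gadget has $e_j\ge1/20$. In both cases, therefore,

$$\big((1+\delta_j)\mathbf1_{j\text{ bad}}\big)_j=O(\lambda^5).\tag{11}$$

**Step 2: the masks.** All layer means are within $C\lambda$ of their common reference value. By (1), level $i$ keeps between $(r_i-g)m$ and $(r_i+g)m$ weights of layer 1. By Markov's inequality, all but $gm$ anchors and fillers lie within $\epsilon=C\lambda^6$ of their reference values.

At most $(r_3+6g)m+1<(r_2-g)m$ magnitudes in this layer exceed $1+\epsilon$. At most $4gm$ are below $1-\epsilon$. Hence

$$|\tau_{21}-1|\le C\lambda^6.\tag{12}$$

At least $(r_3+g)m$ anchors exceed $2.5$, so levels $i\ge3$ keep no part of a good gadget. In a good gadget, $y_j$ is held only by level 1, and $z_j$ exactly by levels 1 and 2. Let $J_j\in\{0,1\}$ indicate whether level 2 holds $a_j$, and define $s=\mathbb EJ$.

**Step 3: orders of magnitude.** On a good gadget, the first two terms of $W$ contribute at most $C(\lambda^3+\lambda\delta_j)$ to the derivatives appearing in (9). Equations (7) and (11), together with $\nabla P=O(\lambda^5)$ whenever bad gadgets can occur, control the rest. We obtain $\theta-\theta^\circ=O(\lambda^3+\lambda\|\theta-\theta^\circ\|)$, and hence $\theta'-\theta^\circ=O(\lambda^3)$. This also gives (10) in the linear case, with $e=0$.

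Apply (9) next to the $y$ block and then to the $a$ block, using (7) each time. It follows that

$$\zeta'=O(\lambda^3),\qquad y'=O(\lambda^4),\qquad\alpha'=O(\lambda^5).$$

**Step 4: recording the mask.** On a good gadget, the derivatives of $f$ in $z_j$ at levels 1 and 2 are respectively

$$\zeta'_j-\lambda^3(\alpha'_j+2\mu)-\lambda y'_j,\qquad\zeta'_j-\lambda^3(J_j-1+J_j\alpha'_j+2\mu).$$

Their coefficients in (2) are $A_1$ and a number within $C(|\zeta'_j|+\lambda^6)$ of $A_2$. By (10), the entries $(\zeta'_j)^2$ on good gadgets form a vector of size $O(\lambda^4)$. Using (11) for bad gadgets, we find

$$v_z(\theta')=(A_1+A_2)\big(\zeta'-\mu\lambda^3(\mathbf1+J)\big)+O(\lambda^4).$$

Similarly,

$$v_y(\theta')=w_{11}\chi(0)(y'-\lambda\zeta')+O(\lambda^5).$$

Taking expectations gives $y=\varrho(\mathbf1+s)+O(\lambda^5)$. This is the first part of (6).

**Step 5: feedback.** At each level $i\ge2$, the masked $y$ block is supported on bad gadgets, so it is $O(\lambda^5)$. By (7), $\nabla_\alpha P=O(\lambda^6)$ at those levels.

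At level 1 the cutoff is locally one, since $\|\alpha'\|\le C\lambda\varrho$. There,

$$\nabla_\alpha P=\lambda\varrho H(y'/\varrho)=\lambda\varrho G+O(\lambda^6).$$

The first term of $W$ contributes $O(\lambda^6)$ to $v_a$, by Step 3 and (11). Consequently

$$v_a(\theta')=c(\theta')\odot\alpha'-\lambda\varrho\,b(\theta')\odot G+O(\lambda^6),$$

where $b_j=w_{1\nu_j}\chi(0)\in[1/C,C]$. Averaging, and using $\alpha'-\alpha=O(\lambda^6)$, gives

$$\alpha'=\lambda\varrho\,\kappa\odot G+O(\lambda^6),\qquad\kappa_j=\frac{\mathbb Eb_j}{\mathbb Ec_j}\in[1/C,C].$$

On a good gadget, (12) shows that $J_j=0$ implies $\alpha'_j\le C\lambda^6$, while $J_j=1$ implies $\alpha'_j\ge-C\lambda^6$. Thus $G\odot(J-\mathbf1_{G>0})=O(\lambda)$ on good gadgets. On bad gadgets the same bound follows from $|G_j|\le K$ and (11). Taking expectations completes (6). ∎

### Proof of Theorem 1

Fix a large integer $q$. Choose $D$ divisible by three with $gm/2\le n=qD\le gm$. Take $h$ from Lemma 1 and put $\tilde h(x)=\sqrt D\,h(x/\sqrt D)$. Its entries lie in $[-K_0,K_0]$, and its first two derivatives are bounded by $K_0$ in the norms induced by $\|\cdot\|$.

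Index the gadgets by $(j,t)\in[D]\times[q]$, and define

$$\pi(s)_j=K_0\Big(\frac2q\sum_ts_{jt}-1\Big),\qquad G_{jt}(s)=\tilde h_j(\pi(s))-K_0\Big(\frac{2t-1}{q}-1\Big).$$

Set $H(u)=(1-\beta(\|u\|^2))\,G(u-\mathbf1)$. This satisfies the bounded case of Lemma 2 with an absolute constant $K$. Also $H(\mathbf1+s)=G(s)$ on $[0,1]^n$.

Let $\theta$ be $\lambda^6$-resting, and take $s$ from (6). The offsets in $G$ are the midpoints of $q$ equal subintervals of $[-K_0,K_0]$. Hence $\pi(\mathbf1_{G>0})$ is entrywise within $K_0/q$ of $\tilde h(\pi(s))$.

For each $j$, at most one $t$ has $|G_{jt}|<K_0/q$. Applying the second part of (6) to the other entries gives

$$\|\pi(s)-\tilde h(\pi(s))\|\le3K_0/q+Cq\lambda.$$

By the first part of (6), the point $\hat z=\pi(y/\varrho-\mathbf1)/\sqrt D$ satisfies

$$|\hat z-h(\hat z)|\le C(1/q+q\lambda).$$

Choose $q$ large and then $\lambda$ small, so that this is at most $\varepsilon_0$ and the Hessian deviation in Lemma 2 is at most $\gamma$. Put $\varepsilon=\lambda^6$. Part 1 follows from Lemma 2.

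One query to $(h,h')$ simulates a query to $(f,\nabla f)$. Each output model determines $\hat z$ without knowledge of $h$, and we query that point too. Since $D=\Omega(d)$, Lemma 1 proves part 2. ∎

### Proof of Theorem 2

A Pure-Circuit instance has nodes, each the output of exactly one gate. A solution assigns values in $\{0,1,\bot\}$ subject to these rules.

- NOT negates a Boolean input.
- NOR outputs 1 if both inputs are 0, and outputs 0 if either input is 1.
- PURIFY has two outputs, at least one of which is Boolean. Both copy the input if it is Boolean.

Finding a solution is PPAD-complete even when every node has total degree at most three (Deligkas et al. 2022, Corollary 2.3).

Give each node $o$ a gadget and a companion gadget $\bar o$. Associate with $o$ an affine form $a_0+\sum_ia_is_i$ in its inputs. Use $1/2-s_i$ for NOT and $1/2-s_i-s_{i'}$ for NOR. Use $s_i-1/3$ and $s_i-2/3$ for the two outputs of PURIFY. Define the linear map

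$$H_{\bar o}(u)=u_{\bar o},\qquad H_o(u)=\tfrac12\Big(a_0-\sum_ia_i\Big)u_{\bar o}+\sum_ia_iu_i.$$

Bounded degree gives an absolute bound $K$. Pad with further companions until $n$ exceeds a sufficiently large constant. Put $m=\lceil n/g\rceil$ and $\lambda=1/n$. Then (5) is a rational quadratic, computable in polynomial time, with the required Hessian bounds.

A $d^{-6}$-resting point is $\lambda^6$-resting. Every entry of the two error vectors in (6) is then at most $C/\sqrt n$ in magnitude. Since $G_{\bar o}\ge1$, we get $s_{\bar o}=1-o(1)$, so $G_o$ equals its affine form up to $o(1)$. Whenever that form has magnitude at least $1/10$, (6) forces $s_o$ to within $o(1)$ of 1 if the form is positive, and of 0 if it is negative.

Compute $\hat s=y/\varrho-\mathbf1$. Assign 0 when $\hat s_o\le1/10$, assign 1 when $\hat s_o\ge9/10$, and assign $\bot$ otherwise. Whenever the decoded inputs prescribe an output, its form has the correct sign and magnitude at least $1/5$. Of the two PURIFY forms, at least one always has magnitude at least $1/6$. All gates are therefore satisfied. ∎

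### Proof of Theorem 3

**Derivatives of the extraction.** We show that $|\Psi_i'|,|\Psi_i''|\le CR$ on $\{\|\theta\|\le R\}$. Fix a layer and a level $i\ge2$, and write $k=\tilde k_{il}$, $\tau=\tilde\tau_{il}$ and $\ell=\log\tau$. Dots denote derivatives along a Euclidean unit direction, whose restriction to the layer is $\xi$. The symbols $\lesssim$ and $\asymp$ hide constants depending only on $L,r,\vartheta,\sigma$.

Each smoothed layer mean is at least $\vartheta$. Its first two derivatives are bounded by $m^{-1/2}$ and $(\vartheta m)^{-1}$. Formula (1) therefore gives

$$k\lesssim m,\qquad|\dot k|\lesssim k/\sqrt m,\qquad|\ddot k|\lesssim k/m.$$

Append $m$ constant entries $\vartheta$ to the layer, divide by $\tau$, and call the result $u$. Pad $\xi$ with zeros. Equation (3) reads

$$\Phi(u)=k,\qquad \Phi(u)=\sum_{j\le m}\sigma(u_j)+\vartheta|u|^2.$$

Since $\sigma(x)\le4x^2$, we have $|u|^2\asymp k$. Furthermore,

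$$|\nabla\Phi|\lesssim\sqrt k,\quad|\nabla^2\Phi|\lesssim1,\quad A:=u\cdot\nabla\Phi\gtrsim k,\quad\sqrt m\lesssim\tau|u|\lesssim R\sqrt m.$$

In particular, $1/\tau\lesssim\sqrt{k/m}$. Using $\dot u=\xi/\tau-\dot\ell u$, differentiate the constraint twice:

$$A\dot\ell=\nabla\Phi\cdot\xi/\tau-\dot k,$$

$$A\ddot\ell=\dot u^\top\nabla^2\Phi\,\dot u-2\dot\ell\,\nabla\Phi\cdot\xi/\tau+A\dot\ell^2-\ddot k.$$

These give, in order,

$$|\dot\ell|\lesssim m^{-1/2},\qquad|\dot u|\lesssim\sqrt{k/m}\lesssim1,\qquad|\ddot\ell|\lesssim1/m.$$

Also $\tau|\dot u|\lesssim R$. Let $\omega(x)=\varphi(x)-x\varphi'(x)$, so that $|\omega(x)|\lesssim|x|$. On the original $m$ coordinates, with entrywise products,

$$\dot\Psi=\varphi'(u)\xi+\tau\dot\ell\,\omega(u),\qquad\ddot\Psi=\tau\varphi''(u)\dot u^2+\tau(\dot\ell^2+\ddot\ell)\,\omega(u).$$

Both have norm $\lesssim R$, as claimed.

**Descent.** Nonnegativity and smoothness give $|\nabla f_i|^2\le4f_i$. If $\theta$ and $\theta+\xi$ lie in the ball, the derivative bounds imply

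$$F_\Psi(\theta+\xi)\le F_\Psi(\theta)+\nabla F_\Psi(\theta)\cdot\xi+C'\big(R^2+R\sqrt{F_\Psi(\theta)}\big)|\xi|^2.\tag{13}$$

They also give $|\nabla F_\Psi|\le C'R\sqrt{F_\Psi}$. Take $C$ in the definition of $\Lambda$ large enough. At any iterate with $F_\Psi\le d\Delta$ and $\|\theta\|\le R-1$, the step $\xi=-\nabla F_\Psi/\Lambda$ then has $\|\xi\|\le1$. By (13), it decreases $F_\Psi$ by at least

$$\frac{|\nabla F_\Psi|^2}{2\Lambda}=\frac d2\,\|\nabla F_\Psi\|\,\|\xi\|.$$

As long as $\|\nabla F_\Psi\|>\varepsilon$, the total path length in $\|\cdot\|$ is therefore at most $2\Delta/\varepsilon$. By induction, the iterates remain in $\|\theta\|\le R-1$. Each such round decreases $F_\Psi$ by more than $d\varepsilon^2/(2\Lambda)$, which gives the stated bound. ∎

### Proof of Theorem 4

**Exact rules.** Put $F=\sum_ic_if_i\circ\psi_i$. Then $v=\chi_1(\theta)\odot\nabla F$. Inequality (13) holds globally for $F$ with $R$ replaced by a constant, and $F(\theta^0)\le\sum_ic_i$. Gradient descent with a constant step size proves part 1.

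**A singular pair of coordinates.** Suppose the rule is not exact, and put $q_k=\chi_k/\chi_1$. For some $i\ge2$, the function $q_i$ is not a multiple of $\psi_i'$. Since $\psi_i'\not\equiv0$, there are $t_1,t_2$ such that the nonnegative vectors

$$a=(q_i(t_1),q_i(t_2))^\top,\qquad b=(\psi_i'(t_1),\psi_i'(t_2))^\top$$

are linearly independent. Choose a positive definite matrix $H$ with $b^\top H^{-1}a=-1$. Then $J=H+ab^\top$ is singular and nonsymmetric, with positive diagonal.

On a pair of weights, write $t=(t_1,t_2)$ and $\xi=\theta-t$. For level $k\ge2$, let $x$ be the displacement of the loss argument from $\psi_k(t)$, and use the loss

$$\tfrac{\mu}{2}|x|^2+\tfrac12\mathbf1_{k=i}(x_1+x_2)^2.$$

For level 1 use $\frac12\xi^\top(H-\mu B+\eta I)\xi$, where $B$ is diagonal with entries $B_{jj}=\sum_{k\ge2}q_k(t_j)\psi_k'(t_j)$. Fix $\mu>0$ so that $H-\mu B\succ0$. The parameter $\eta\in(0,1)$ will be small. The field $U$ with entries $v_j/\chi_1(\theta_j)$ satisfies

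$$U(\xi)=(J+\eta I)\xi+o(|\xi|),\qquad|U(\xi)|\le C_1|\xi|_\infty.$$

Add $(C_1+1)\sum_{j=1}^2(|\xi_j|-\rho)_+^2$ to the level-1 loss. If $|\xi|_\infty\ge2\rho$, the largest coordinate now gives $|U|\ge|\xi|_\infty$.

Otherwise $U=(J+\eta I+B')\xi+o(|\xi|)$, where $B'$ is bounded, nonnegative and diagonal. Since $J$ is singular with positive diagonal, $\det(J+\eta I+B')\ge\eta^2$. Choosing $\rho$ small in terms of $\eta$ therefore gives

$$|U(\xi)|\ge c_\eta|\xi|\quad\text{for all }\xi.\tag{14}$$

**Embedding the hard map.** Take $D=d/2$ independent copies of this pair. Inequality (14) and the first-order expansion hold uniformly in $D$. Choose an orthonormal basis of each pair whose first vector spans $\ker J$. In this basis,

$$J=\begin{pmatrix}0&\iota\\0&\nu\end{pmatrix},\qquad\iota\ne0,\quad\nu>0.$$

For a small $r>0$, write the corresponding coordinates of $\xi$ as $(rz,r\alpha)$, with $z,\alpha\in\mathbb R^D$. With $h$ from Lemma 1, add $\kappa r^2Q(\alpha,z)$ to $f_1$, where

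$$Q=\beta(|\alpha|^2)\,\alpha\cdot h(z),\qquad\kappa=\eta(\nu+\eta)/\iota.$$

As a function of $\xi$, this term has gradient $O(\eta r)$ and Hessian $O(\eta)$. It preserves strong convexity for small $\eta$.

Suppose $|v|\le r^2$. By (14), $|\xi|\le C_\eta r$. Dividing the field by $r$ gives, as $r\to0$ with $\eta$ fixed and uniformly in $D$,

$$\eta z+\iota\alpha+\kappa\nabla_zQ=o(1),\qquad(\nu+\eta)\alpha+\kappa\nabla_\alpha Q=o(1).$$

The second equation gives $|\alpha|\le C\eta+o(1)$. The cutoff is therefore locally one, and $\iota\alpha=-\eta h(z)+o(1)$. Since $|\kappa\nabla_zQ|\le C\eta|\alpha|$, the first equation yields

$$|z-h(z)|\le C\eta+o(1).$$

Choose $\eta$ and then $r$ so that this is at most $\varepsilon_0$.

Finally, subtract from each loss its minimum, and divide all losses by one sufficiently large constant. They are then nonnegative, have $1$-Lipschitz gradients, and are at most one at the start $\xi=0$. For $f_1$ we subtract a fixed lower bound on its minimum instead, so that the shift does not depend on $h$. Such a bound exists because $Q$ is uniformly bounded. The accuracy and the strong convexity modulus change only by a constant factor. Each query is simulated by at most one query to $(h,h')$, so Lemma 1 proves part 2. ∎
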